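# Optimal Regret for Representation Selection in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed contextual bandit in which the learner holds $M$ candidate feature maps of dimension $d$, and the mean reward is linear in an unknown one of them. Up to logarithmic factors, the known upper bound on the regret is $\sqrt{KT(d+\log M)}$ and the known lower bound is $\sqrt{T(d+K\log M)}$.

We show that for i.i.d. contexts neither is tight. With Gaussian noise, $M\ge K$ and $T\ge K(d^2+\log M)$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{T\big(d+K\sqrt{d\log M}+K\log M\big)}\Big).$$
Our algorithm needs no condition on the context distribution. It also handles arbitrary oblivious contexts, at the cost of a factor $\sqrt{\log M}$. For adaptively chosen contexts we prove that the minimax regret rises to $\tilde\Theta(\sqrt{KT(d+\log M)})$. The same construction shows that single index bandits with an unknown Lipschitz link and adaptively chosen arms have minimax regret $\Theta(K^{1/3}T^{2/3})$, for $d\gtrsim\log K$ and long horizons.

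## 1 Introduction

In a linear contextual bandit, the mean reward of arm $a$ in context $x$ is $\langle\phi(x,a),\theta_*\rangle$, where $\phi$ is a known map into $\mathbb R^d$. The linear structure lets the arms share information. If the contexts do not react to the learner, the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt{dT})$, and the number of arms $K$ enters only through logarithms (Auer, 2002; Chu et al., 2011).

The right feature map is seldom known in advance. In *representation selection*, the learner is given a set $\Phi$ of $M$ maps and is told only that one of them is correct. Combining one linear bandit algorithm per map by a black-box method costs a polynomial factor in $M$ (Agarwal et al., 2017). Alternatively, one can treat the union of the $M$ linear classes as a single class and use EXP4 or a reduction to regression (Auer et al., 2002; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). This gives regret $\tilde O(\sqrt{KT(d+\log M)})$. The dependence on $M$ is now logarithmic, but $K$ multiplies $d$.

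Tirinzoni et al. (2023) showed that some polynomial dependence on $K$ is unavoidable. Their worst-case lower bound is $\sqrt{T(d+K\log M)}$ up to logarithms. It charges the number of arms to the choice of the map, but not to the dimension. The two bounds differ by as much as $\sqrt{\min\{K,d\}}$, and to our knowledge this gap has remained open. We therefore ask:

> *How much regret does it cost not to know the representation?*

The answer depends on how the contexts are generated. For i.i.d. and oblivious contexts, $K$ multiplies $\sqrt d$. For adaptive contexts, it multiplies $d$.

### 1.1 Summary of contributions

*Improved regret.* Our algorithm, `Select-and-Halve`, has regret $\tilde O\big(\sqrt{T(d+K\sqrt{d\log M}+K\log M)}\big)$ for i.i.d. contexts. For oblivious contexts the bound is larger by $O(\sqrt{\log M})$ (Theorem 1).

*Matching lower bound.* The term $K\sqrt{d\log M}$ is necessary, even when the context distribution is known (Theorem 2).

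*Adaptive contexts.* An adaptive adversary can force regret $\Omega(\sqrt{KdT})$ using only $K$ candidate maps (Theorem 3).

*Single index bandits.* Kang et al. (2026) left open the study of single index bandits with adversarial arms. We obtain the optimal dependence on $K$ and $T$ against an adaptive adversary (Corollary 1).

#### 1.1.1 Novelty and Technical Challenges

From $n$ observations, the mean squared misfit of a $d$-dimensional model can be detected at level $\sqrt d/n$, while fitting the model leaves an error of $d/n$. This difference between testing and estimation is classical (see Baraud, 2002). It is hard to exploit here because a bandit algorithm must control the error at the worst arm, and bounding the worst arm by the sum over arms multiplies both errors by $K$.

We pay this factor on the misfit alone. The estimation error at an arm has a variance that the learner can bound. Each regression is therefore used only on the half of the arms where this bound is smallest. The other half goes to a new regression, which samples only those arms and selects its own representation. After $O(\log K)$ halvings every arm has a prediction.

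Fast testing requires a design that is independent of the noise. Our adaptive lower bound shows that this requirement is essential. The adversary lets one arm carry the unknown parameters, and makes every other arm imitate it by following a fictitious posterior mean.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean and logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log K$ and $\log T$, but not of $\log M$. Throughout, $d,K,M,T\ge2$.

## 2 Setup and Preliminaries

The learner knows a context space $\mathcal X$ and a set $\Phi$ of at most $M$ maps from $\mathcal X\times[K]$ to the unit ball of $\mathbb R^d$. In round $t$ it sees $x_t$, plays $a_t\in[K]$, and observes $y_t=g(x_t,a_t)+\eta_t$.

**Assumption 1 (Realizability and noise).** There are $\phi_*\in\Phi$ and $\|\theta_*\|\le1$ with $g=\langle\phi_*,\theta_*\rangle$. Each $\eta_t$ is $N(0,1)$ and independent of everything determined before it.

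*Cumulative regret.* Let $\Delta(x,a)=\max_b g(x,b)-g(x,a)$ and $R_T=\sum_{t\le T}\Delta(x_t,a_t)$.

*Contexts.* The contexts are *i.i.d.* if they are drawn independently from one unknown distribution. They are *oblivious* if they form an arbitrary sequence fixed in advance, and *adaptive* if they may depend on past actions and rewards.

For a given $(\mathcal X,\Phi)$, the minimax regret is the infimum over policies of the largest $\mathbb E R_T$ over instances and context processes. Taking the supremum over $(\mathcal X,\Phi)$ in the three models defines
$$\mathfrak R^{\rm iid}\le\mathfrak R^{\rm obl}\le\mathfrak R^{\rm ad}.$$

### 2.1 Ridge Regression on a Fixed Design

Fix context–arm pairs $z_1,\dots,z_m$ with $m\le T$, a map $\phi\in\Phi$, and a prefix length $s\le m$. Put
$$V_s=I+\sum_{i\le s}\phi(z_i)\phi(z_i)^\top,\qquad \lambda_s(z)=\phi(z)^\top V_s^{-1}\phi(z).$$
The ridge prediction at $z$ from responses $(y_i)$ is $\phi(z)^\top V_s^{-1}\sum_{i\le s}\phi(z_i)y_i$. Let $\bar g_s(z)$ be this prediction for the noiseless responses $g(z_i)$.

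Define the *bias loss*, the *variance loss* and the *misfit* by
$$\beta^\phi_s(z)=\min\Big\{1,\frac{(\bar g_s(z)-g(z))^2}{1+\lambda_s(z)}\Big\},\qquad \nu^\phi_s(z)=\min\{1,\lambda_s(z)\},$$
$$D_s(\phi)=\min_{\theta\in\mathbb R^d}\Big\{\sum_{i\le s}\big(g(z_i)-\langle\phi(z_i),\theta\rangle\big)^2+\|\theta\|^2\Big\}.$$
The learner can compute $\nu$, but not $\beta$ or $D$. Note that $D_s(\phi_*)\le1$.

**Lemma 1 (Bias and variance).** *For every $\phi\in\Phi$ and $s\le m$, the following hold.*

*(a) $\sum_{i\le s}\beta^\phi_{i-1}(z_i)\le D_s(\phi)$ and $\sum_{i\le s}\nu^\phi_{i-1}(z_i)\le2d\log(1+T)$.*

*(b) Let $\hat g(z)$ be the ridge prediction from independent responses $N(g(z_i),2)$, clipped to $[-1,1]$. For each $z$ there is a standard normal variable $Z_z$ such that*
$$(\hat g(z)-g(z))^2\le4\beta^\phi_s(z)+4\nu^\phi_s(z)(1+Z_z^2).$$

### 2.2 The Selection Statistic

Given independent responses $y'_i\sim N(g(z_i),2)$, let
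$$S_s(\phi)=\min_\theta\Big\{\sum_{i\le s}\big(y_i'-\langle\phi(z_i),\theta\rangle\big)^2+\|\theta\|^2\Big\}+2\operatorname{tr}(I-V_s^{-1}).$$
The trace term cancels the expected gain from fitting noise. Set
$$L=\log(4MT^2),\qquad \tau=8\sqrt{dL}+26L.$$

**Lemma 2 (Selection error).** *For a fixed design, with probability at least $1-1/T$,*
$$S_s(\phi)-S_s(\phi_*)\ge\tfrac12D_s(\phi)-\tau\qquad\text{for all }\phi\in\Phi,\ s\le m.$$

## 3 Algorithm

### 3.1 Overview

Let $B=\lfloor\log_2K\rfloor+1$. The algorithm consists of *stages* $(j,k)$, ordered lexicographically, where $j\ge1$ is the *level* and $k\in[B]$. Every round is *owned* by one stage, which chooses the action. Each stage keeps its own list of *records* $(z,y',y'')$, where $z$ is a context–arm pair and $y',y''$ are two noisy copies of its reward.

A stage passes information to later stages through a *model* $(\phi,s)$, which is a map together with a prefix length of its list. The model supplies the variance loss $\nu^\phi_s$ and the clipped ridge prediction computed from the responses $y''$. The map is chosen using the statistic $S$, which is computed from the responses $y'$.

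Owners and models are assigned by one of two schedules. Let $J$ be the least integer with $B\sum_{j\le J}4^j\ge T$.

**Sequential schedule (i.i.d. contexts).** The stages run in order, and stage $(j,k)$ owns $n_j=4^j$ consecutive rounds. When it finishes, it freezes its model. The map $\phi$ minimizes $S$ on its full list. The length $s$ is the number of records it held just before its $i$-th round, where $i$ is uniform on $[n_j]$. Set $\kappa=1$.

**Parallel schedule (oblivious contexts).** Each round is independently owned by stage $(j,k)$, $j\le J$, with probability $\pi_j=4^j/(B\sum_{i\le J}4^i)$. Set $n_j=\pi_jT$. Each stage maintains its own surviving maps, starting from $\Phi_0=\Phi$:
$$\Phi_s=\Big\{\phi\in\Phi_{s-1}:S_s(\phi)\le\min_{\psi\in\Phi_{s-1}}S_s(\psi)+\tau\Big\}.$$
In every round its model is $(\phi,s)$, where $s$ is its current number of records and $\phi$ is a fresh uniform draw from $\Phi_s$. Set $\kappa=1+\log M$.

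---

**Algorithm 1** `Select-and-Halve`

**Initialize:** $\Gamma=\kappa B(Bd\log T+K\tau)$ and $\delta_j=\sqrt{\Gamma/n_j}$.

**In each round,** observe the context $x$ and set $\hat g^0(a)=0$ for all arms.

*Prediction.* Go through the stages $(j,k)$ in order.

1. If $k=1$, set $A^{j,1}=[K]$ and
$$\hat\Delta^{j-1}(a)=\max_b\hat g^{j-1}(b)-\hat g^{j-1}(a),\qquad w^j(a)=\frac{\delta_j}{\delta_j+\hat\Delta^{j-1}(a)}.$$
2. If the stage has no model yet, go to step 4. Otherwise let $(\phi,s)$ be its model.
3. *Settle* the $\lceil|A^{j,k}|/2\rceil$ arms of $A^{j,k}$ with the smallest scores $w^j(a)\nu_s^\phi(x,a)$, breaking ties by index. For these arms, set $\hat g^j(a)$ to the model's prediction. The remaining arms form $A^{j,k+1}$.

*Action.* Let $(j,k)$ be the owner of the round.

4. Draw $a$ uniformly from $A^{j,k}$.
5. With probability $w^j(a)$, play $a$, observe $y$, draw $\zeta\sim N(0,1)$, and append $((x,a),\,y+\zeta,\,y-\zeta)$ to the owner's list.
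6. Otherwise play a maximizer of $\hat g^{j-1}$ and record nothing.

---

Since $|A^{j,k}|=\lfloor K/2^{k-1}\rfloor$, each level settles every arm exactly once. The running time is $M\cdot\mathrm{poly}(d,K,T)$.

**Connection to inverse gap weighting.** The weights $w^j$ follow Abe and Long (1999), and the comparison of true and estimated gaps across levels follows Simchi-Levi and Xu (2022).

**Connection to layered confidence bounds.** Keeping separate lists so that each design is independent of its own noise is due to Auer (2002). Here each layer also halves the set of arms and selects its own map.

**Remark (Noise splitting).** The variables $\eta+\zeta$ and $\eta-\zeta$ are independent $N(0,2)$. This device comes from selective inference (Rasines and Young, 2023). It lets us select and fit on the same design points while keeping the selected map independent of the fitting noise.

## 4 Regret Analysis

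**Theorem 1 (Main regret bound).** *Under Assumption 1, run Algorithm 1 with the sequential schedule on i.i.d. contexts, or with the parallel schedule on oblivious contexts. Then*
$$\mathbb ER_T\le CB\sqrt{\kappa\,T\big(Bd\log T+K\sqrt{dL}+KL\big)},$$
*where $\kappa=1$ in the first case and $\kappa=1+\log M$ in the second.*

**Remark (When selection is free).** For i.i.d. contexts with $K^2\log M\le d$, the regret is $\tilde O(\sqrt{dT})$, the same as with a known representation. The previous bound in this range is larger by $\sqrt K$.

For adaptive contexts we use a standard consequence of EXP4.

**Proposition 1 (Covering bound).** *Suppose that $|g|\le1$, the noise is $N(0,1)$, and a known finite class $\mathcal G$ contains a function within $\varepsilon$ of $g$ in the supremum norm. Then some policy has $\mathbb ER_T\le5\sqrt{2KT\log|\mathcal G|}+5\varepsilon T$ against adaptive contexts. In particular,*
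$$\mathfrak R^{\rm ad}\le C\sqrt{KT(d\log T+\log M)}.$$

### 4.1 Proof Sketch

The design of a stage is independent of its own noise, so Lemma 2 applies and the maps it uses have misfit $O(\tau)$. By Lemma 1, its weighted average bias loss is $O(\kappa\tau/n_j)$, and its weighted average variance loss is $O(\kappa(d\log T+L)/n_j)$.

Among the settled arms, the largest weighted bias loss is at most $K$ times the average. The largest weighted variance loss is at most twice the average. Hence the worst weighted squared error at level $j$ is $O(\delta_j^2)$ in expectation. An induction over levels then shows that a round of level $j$ costs $O(\delta_j)$. Appendix C gives the full proof.

## 5 Minimax Lower Bounds

**Theorem 2 (I.i.d. contexts).** *If $M\ge K$ and $T\ge K(d^2+\log M)$, then*
$$\mathfrak R^{\rm iid}\ge c\sqrt{T\Big(d+\frac{K\sqrt{d\log M}+K\log M}{\log K}\Big)}.$$
*This holds even if the learner knows the context distribution.*

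**Theorem 3 (Adaptive contexts).** *Under the same conditions,*
$$\mathfrak R^{\rm ad}\ge c\sqrt{KT\Big(d+\frac{\log M}{\log K}\Big)}.$$

**Remark.** Take $K=M=d$. The earlier bounds place the minimax regret between $\sqrt{dT}$ and $d\sqrt T$. It is in fact $\tilde\Theta(d^{3/4}\sqrt T)$ for i.i.d. and oblivious contexts, and $\tilde\Theta(d\sqrt T)$ for adaptive contexts.

In a *single index bandit*, each round offers $K$ vectors from the unit ball of $\mathbb R^d$, and the mean reward of a vector $x$ is $f(\langle x,\theta_*\rangle)$. Both $\|\theta_*\|\le1$ and the $1$-Lipschitz link $f:[-1,1]\to[-1,1]$ are unknown. For i.i.d. arms with a known regular density and a link whose average slope is bounded away from zero, Dey et al. (2026) obtain regret $\tilde O(d^2T^{2/3})$. Their dependence on $K$ is logarithmic, which is impossible for adaptive arms.

**Corollary 1 (Single index bandits).** *If $d\ge2+8\log K$ and $T\ge K(d\log d)^3$, then the minimax regret of single index bandits with adaptive arms and $N(0,1)$ noise lies between $cK^{1/3}T^{2/3}$ and $CK^{1/3}T^{2/3}$.*

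### 5.1 Proof Sketch

**Step 1: Hiding a linear signal.** One unknown arm has a mean of order $\sigma$ that is linear in a random $p$-dimensional context. All other arms have mean zero. Testing one arm for the signal takes about $\sqrt p/\sigma^2$ pulls, so finding the right arm takes $K$ times as long.

**Step 2: Taking copies.** The class $\Phi$ can encode $G\approx\log M/\log K$ independent copies of this problem, each of dimension $p\approx d/G$. The total search time is about $K\sqrt{dG}/\sigma^2$. Setting this equal to $T$ gives the middle term of Theorem 2.

**Step 3: Imitating the hidden arm.** An adaptive adversary sets the mean of every other arm to the posterior mean that arm would have if it were the hidden one. All arms then produce almost the same observations. The learner in effect faces $K(d-1)$ unknown parameters, which gives Theorem 3.

## 6 Conclusion and Open Problems

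We have determined the minimax regret of representation selection for i.i.d. and for adaptive contexts, up to factors logarithmic in $K$ and $T$. For oblivious contexts a further gap of $\sqrt{\log M}$ remains. The lower bounds do not cover $M<K$ or short horizons. Theorem 1 uses Gaussian noise of known variance, both in the selection statistic and in the noise splitting. We do not know whether the same rate holds for bounded noise with unknown, context-dependent variance.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
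- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. Bernoulli, 2002.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
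- Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou, Y. Li. Single index bandits: Generalized linear contextual bandits with unknown reward functions. ICLR, 2026.
- P. Kassraie, N. Emmenegger, A. Krause, A. Pacchiano. Anytime model selection in linear bandits. NeurIPS, 2023.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- A. Moradipari, B. Turan, Y. Abbasi-Yadkori, M. Alizadeh, M. Ghavamzadeh. Feature and parameter selection in stochastic linear bandits. ICML, 2022.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. Leveraging good representations in linear contextual bandits. ICML, 2021.
- D. García Rasines, G. A. Young. Splitting strategies for post-selection inference. Biometrika, 2023.
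- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
- A. Tirinzoni, M. Pirotta, A. Lazaric. On the complexity of representation learning in contextual linear bandits. AISTATS, 2023. arXiv:2212.09429.
- F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoret. Comput. Sci., 2013.

## Appendix A. Other Related Work

### A.1 Model and Representation Selection

Moradipari et al. (2022) obtain logarithmic dependence on $M$ through a reduction to online regression. Kassraie et al. (2023) do so under conditions on an exploratory distribution. Papini et al. (2021) seek instance-dependent gains when all the maps are correct.

Foster et al. (2019) select among nested linear classes. Building on Kong and Valiant (2018), they already use the fact that a loss can be estimated faster than a predictor. Their estimator needs a condition on the feature covariance, and their goal is to adapt to an unknown dimension.

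### A.2 Adaptive Contexts

Lattimore (2023) shows that adaptive covariates make regression harder. For a known representation and $K\le d$, Jin (2026) proves that adaptive contexts raise the minimax regret to $\tilde\Theta(K^{1/4}\sqrt{dT})$. Theorem 3 shows that having $K$ candidate representations costs a further factor $K^{1/4}$.

## Appendix B. Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** (a) After $i-1$ points, the objective defining the misfit equals
$$D_{i-1}(\phi)+(\theta-\bar\theta)^\top V_{i-1}(\theta-\bar\theta),$$
where $\bar\theta$ is its minimizer. Adding the $i$-th square and minimizing over $\theta$ gives
$$D_i(\phi)=D_{i-1}(\phi)+\frac{(\bar g_{i-1}(z_i)-g(z_i))^2}{1+\lambda_{i-1}(z_i)}.$$
This identity (Zhdanov and Kalnishkan, 2013) proves the first claim. The second is the elliptical potential bound (Abbasi-Yadkori et al., 2011). It follows from $\min\{1,\lambda\}\le2\log(1+\lambda)$ and $\prod_{i\le s}(1+\lambda_{i-1}(z_i))=\det V_s\le(1+T)^d$.

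(b) Write $\lambda=\lambda_s(z)$. The unclipped prediction is $\bar g_s(z)$ plus a centred Gaussian of variance
$$2\phi(z)^\top V_s^{-1}(V_s-I)V_s^{-1}\phi(z)\le2\lambda.$$
Since $|g|\le1$, the clipped squared error is at most $\min\{4,\ 2(\bar g_s(z)-g(z))^2+4\lambda Z_z^2\}$. If $\lambda\le1$, this is at most $4\beta_s^\phi(z)+4\nu^\phi_s(z)Z_z^2$. If $\lambda>1$, it is at most $4=4\nu_s^\phi(z)$. ∎

**Proof of Lemma 2.** The case $s=0$ is trivial. Fix $s\ge1$ and $\phi$. Let $X$ have rows $\phi(z_i)^\top$, $i\le s$, and put $H=XV_s^{-1}X^\top$. Then $0\preceq H\preceq I$, the rank of $H$ is at most $d$, and $\operatorname{tr}H=\operatorname{tr}(I-V_s^{-1})$.

Write $y'=\mathbf g+\xi$ with $\xi\sim N(0,2I)$. The minimum ridge objective for a response vector $y$ is $y^\top(I-H)y$. Therefore
$$S_s(\phi)-\|\xi\|^2=D_s(\phi)+2\xi^\top(I-H)\mathbf g-(\xi^\top H\xi-2\operatorname{tr}H).$$

Since $\|(I-H)\mathbf g\|^2\le D_s(\phi)$, the middle term has absolute value at most $4\sqrt{D_s(\phi)L}\le D_s(\phi)/2+8L$, except with probability $2e^{-L}$.

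For the last term we use Laurent and Massart (2000, Lemma 1). For $\alpha_i\ge0$ and independent standard normals $Z_i$, it gives
$$\Big|\sum_i\alpha_i(Z_i^2-1)\Big|\le2\|\alpha\|\sqrt L+2L\max_i\alpha_i,$$
except with probability $2e^{-L}$. So the last term has absolute value at most $4\sqrt{dL}+4L$.

A union bound over $\phi$ and $s$ has failure probability $4MTe^{-L}=1/T$. Outside this event,
$$\big|S_s(\phi)-\|\xi\|^2-D_s(\phi)\big|\le\tfrac12D_s(\phi)+4\sqrt{dL}+12L.$$
Apply this to $\phi$ and to $\phi_*$, subtract, and use $D_s(\phi_*)\le1\le L$. ∎

## Appendix C. Proof of Theorem 1

If $T\le4B$, then $R_T\le2T\le4\sqrt{BT}$. We may therefore assume $T>4B$. Under both schedules we then have
$$Bn_J\le4T,\qquad \delta_j=\delta_{j-1}/2,\qquad \delta_0:=2\delta_1\ge1.$$

### C.1 Independence

We may generate the noise in advance, giving each stage its own independent sequences $(\xi'_i)$ and $(\xi''_i)$ of $N(0,2)$ variables. The $i$-th record of the stage has responses $g(z_i)+\xi_i'$ and $g(z_i)+\xi_i''$.

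For a given context, $w^j$ and $A^{j,k}$ are computed from earlier stages only. So the design of a stage is determined by the contexts, the owners, the randomness of earlier stages, and its own arm draws and acceptance coins. The contexts do not depend on the learner's history. This has two consequences.

- **(I1)** The design of a stage is independent of its noise sequences and of its random model draws.
- **(I2)** Its design, weights, active sets, models and settled sets are jointly independent of its fitting noise $\xi''$.

We write $\bar{\mathbb E}$ for the expectation at a typical context $x$. Under the sequential schedule, $x$ is a fresh context and the models are the frozen ones. Statements then concern completed stages and levels. Under the parallel schedule, we take the context and models of a uniformly random round.

### C.2 One Stage

**Lemma 3 (Average losses).** *Consider stage $(j,k)$ with model $(\phi,s)$, and write $A=A^{j,k}$ and $w=w^j$. Then*
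$$\bar{\mathbb E}\,\frac1{|A|}\sum_{a\in A}w(a)\beta^\phi_s(x,a)\le\frac{C\kappa\tau}{n_j},\qquad
\bar{\mathbb E}\,\frac1{|A|}\sum_{a\in A}w(a)\nu^\phi_s(x,a)\le\frac{C\kappa(d\log T+L)}{n_j}.$$

**Proof for the sequential schedule.** Condition on the earlier stages. For a function $h$ of context–arm pairs, let
$$\mu(h)=\mathbb E_x\frac1{|A|}\sum_{a\in A}w(a)h(x,a).$$
This is the expected value of $h$ at the point recorded in a round, counting zero when nothing is recorded.

Let $s_i$ be the number of records before the stage's $i$-th round. Fix $\phi\in\Phi$. Let $X_i\in[0,1]$ be the value of $\beta^\phi_{s_i}$ at the point recorded in that round, or zero if there is none. Its conditional mean is $\mu_i=\mu(\beta^\phi_{s_i})$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_i(\mu_i/2-X_i)$ is a supermartingale. Hence
$$\sum_i\mu_i\le2\sum_iX_i+2L$$
with probability at least $1-e^{-L}$. The same holds with $\nu$ in place of $\beta$. Both bounds hold for all $\phi$ with probability at least $1-1/T$.

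By (I1) and Lemma 2, the selected map has misfit at most $2\tau$ on the full list, with probability at least $1-1/T$. On the intersection of these events, Lemma 1(a) gives, for the selected map,
$$\sum_{i\le n_j}\mu(\beta^\phi_{s_i})\le4\tau+2L,\qquad\sum_{i\le n_j}\mu(\nu^\phi_{s_i})\le4d\log(1+T)+2L.$$
Choosing $i$ uniformly divides these bounds by $n_j$. The exceptional events contribute at most $2/T\le2/n_j$.

**Proof for the parallel schedule.** The owner of a round is independent of that round's prediction step. So $n_j$ times the first expectation in the lemma equals the expected total bias loss of the current models at the recorded points $z_1,\dots,z_m$. By (I1), this is
$$\mathbb E\sum_{i\le m}\frac1{|\Phi_{i-1}|}\sum_{\phi\in\Phi_{i-1}}\beta^\phi_{i-1}(z_i).\tag{1}$$

Condition on the design, assume $m\ge1$, and work on the event of Lemma 2. Then $\phi_*$ always survives, and $D_s(\phi)\le4\tau$ for every $\phi\in\Phi_s$.

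Let $m(\phi)$ be the last $i\le m$ with $\phi\in\Phi_{i-1}$. By Lemma 1(a),
$$\sum_{i\le m(\phi)}\beta^\phi_{i-1}(z_i)\le D_{m(\phi)-1}(\phi)+1\le4\tau+1.$$
Order the maps by decreasing $m(\phi)$. While the $l$-th map survives, at least $l$ maps survive. The sum in (1) is thus at most $(4\tau+1)\sum_{l\le M}1/l\le\kappa(4\tau+1)$. The exceptional event adds at most $1$ to its expectation.

For $\nu$, the same argument applies with $2d\log(1+T)$ in place of $4\tau+1$. ∎

### C.3 One Level

Define
$$e^j=\frac1{\delta_j}\max_{a\in[K]}w^j(a)\big(\hat g^j(a)-g(x,a)\big)^2.$$

**Lemma 4 (Worst-arm error).** $\bar{\mathbb E}e^j\le C\delta_j$.

**Proof.** Fix a stage of level $j$. Let $\bar\beta$ and $\bar\nu$ be the two random weighted averages in Lemma 3.

Every settled arm $a$ satisfies $w(a)\beta^\phi_s(x,a)\le K\bar\beta$. At least half the arms of $A$ have a score at least as large as that of $a$, so also $w(a)\nu^\phi_s(x,a)\le2\bar\nu$.

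By (I2), we can condition on the context, design, weights, active set and model, and apply Lemma 1(b). This gives
$$\max_{a\text{ settled}}w(a)\big(\hat g^j(a)-g(x,a)\big)^2\le4K\bar\beta+8\bar\nu\big(1+\max_aZ_{(x,a)}^2\big).$$
The maximum of $K$ squared standard normals has expectation at most $CB$, whatever their dependence. By Lemma 3 and $BL\le K\tau$, the right side has expectation at most $C\kappa(K\tau+Bd\log T)/n_j$.

Summing over the $B$ stages gives $\delta_j\bar{\mathbb E}e^j\le C\Gamma/n_j=C\delta_j^2$. ∎

### C.4 From Errors to Regret

Suppress $x$ and let
$$r^j=\max_a\Big(|\hat g^j(a)-g(a)|-\tfrac12\Delta(a)\Big)\ge0.$$
Then $|\max_a\hat g^j(a)-\max_ag(a)|\le r^j$, and consequently
$$\tfrac12\Delta(a)-2r^j\le\hat\Delta^j(a)\le\tfrac32\Delta(a)+2r^j.\tag{2}$$

By the definition of $e^j$, the AM–GM inequality and (2),
$$|\hat g^j(a)-g(a)|\le\sqrt{e^j\big(\delta_j+\hat\Delta^{j-1}(a)\big)}\le2e^j+\frac{\delta_j}8+\frac3{16}\Delta(a)+\frac{r^{j-1}}4.$$
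Hence $r^j\le r^{j-1}/4+2e^j+\delta_j/8$. We have $r^0\le1\le\delta_0$ and $\delta_{j-1}/4=\delta_j/2$. Lemma 4 and induction therefore give $\bar{\mathbb E}r^j\le C\delta_j$, with $C$ independent of $j$.

Consider a round owned by level $j$. Since $w^j(a)\hat\Delta^{j-1}(a)\le\delta_j$, the played arm has conditional expected estimated gap at most $\delta_j$. By (2), its conditional expected regret is at most $2\delta_j+4r^{j-1}$.

Under the sequential schedule, the round's context is independent of the completed levels. Under the parallel schedule, its owner is independent of the prediction step. In both cases,
$$\mathbb ER_T\le\sum_{j\le J}Bn_j\big(2\delta_j+4\bar{\mathbb E}r^{j-1}\big)\le CB\sqrt\Gamma\sum_{j\le J}\sqrt{n_j}\le C\sqrt{B\Gamma T}.$$
Substituting $\Gamma$ and $\tau$ proves Theorem 1. ∎

## Appendix D. Proof of Proposition 1

Consider $N$ experts and losses in $[0,1]$, where both the advice and the losses may depend on the past. The expected total loss of EXP4 exceeds that of any fixed expert by at most $\sqrt{2KT\log N}$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 4.2).

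Use the greedy policies of $\mathcal G$ as experts. As in Jin (2026), use the loss $\mathbf 1\{y_t\le0\}$. The standard normal density lies in $[1/5,1/2]$ on $[-1,1]$. So an arm with reward gap $\Delta$ has expected excess loss between $\Delta/5$ and $\Delta/2$. One expert always has reward gap at most $2\varepsilon$, which proves the first claim.

For the second, combine every $\phi\in\Phi$ with a $1/T$-net of the unit ball. Then $|\mathcal G|\le M(3T)^d$ and $\varepsilon=1/T$. ∎

## Appendix E. Proof of Theorem 2

Let $G=\lfloor\log M/\log K\rfloor$. Then $K^G\le M$ and $G\ge\log M/(2\log K)$.

### E.1 The Two Known Terms

The terms $d$ and $K\log M/\log K$ are known (Chu et al., 2011; Agarwal et al., 2012; Tirinzoni et al., 2023). We include the argument for our normalization.

Let the context be uniform on $[N]$. In each context, an independent uniformly chosen arm among $k\ge2$ has mean $\varepsilon=\sqrt{kN/(4T)}$, and the others have mean zero.

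Fix a context. Let $P_u$ be the law of the history when its good arm is $u$, and $Q$ the law when all its arms have mean zero. The average of $\mathrm{KL}(Q\|P_u)$ over $u$ is $\varepsilon^2T/(2kN)=1/8$. By Pinsker's inequality, the good arm is played in any given round with probability at most $1/k+1/4\le3/4$. The regret is thus at least $\varepsilon T/4$.

We apply this twice.

- Take $k=2$, $N=\lfloor d/2\rfloor$ and the single map $\phi(i,a)=e_{2i-2+\min\{a,2\}}$, so that arms $2,\dots,K$ are identical. The regret is at least $c\sqrt{dT}$.
- Take $k=K$, $N=G$, $\theta_*=\varepsilon e_1$ and the maps $\phi_v(i,a)=\mathbf 1\{a=v_i\}e_1$ for $v\in[K]^G$. The regret is at least $c\sqrt{KGT}$.

The condition on $T$ ensures $\|\theta_*\|\le1$ in both cases.

If $K<2010$ or $G>d$, the middle term of the theorem is at most a constant times the sum of the other two. From now on, assume $K\ge2010$ and $G\le d$.

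### E.2 The Hard Instance

For a small absolute constant $c_0$, put
$$p=\lfloor d/G\rfloor,\qquad n=T/G\ge K,\qquad\sigma^2=c_0\,\frac Kn\sqrt{\frac p{\log K}}.$$
Since $G\sqrt p\le d$ and $T\ge Kd^2$, we have $d\sigma^2\le c_0$.

The context $(i,\chi)$ is uniform on $[G]\times\{\pm p^{-1/2}\}^p$, and we call $i$ its *group*. Split the first $Gp$ coordinates of $\mathbb R^d$ into $G$ blocks. For $v\in[K]^G$, let $\phi_v((i,\chi),a)$ be $\chi$ placed in block $i$ if $a=v_i$, and zero otherwise.

Draw $v$ uniformly. Draw the blocks $\theta_i$ of $\theta_*$ independently from $N(0,\sigma^2I_p)$, and set any remaining coordinates to zero. In group $i$, arm $v_i$ has mean $\langle\chi,\theta_i\rangle$ and all other arms have mean zero. We enforce $\|\theta_*\|\le1$ at the end.

### E.3 The KL Computation

Fix a group $i$ and condition on the parameters of the other groups. Let $P_u$ be the law of the history given $v_i=u$, and let $Q$ be its law when $\theta_i=0$.

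Call a round a *$u$-pull* if its group is $i$ and arm $u$ is played. Let $N_u$ count these rounds, so that $\sum_u\mathbb E_QN_u=n$. Set $n_0=\lceil200n/K\rceil$, which satisfies $n_0\le201n/K\le n/10$.

**Lemma 5.** *For $c_0$ small enough, $\frac1K\sum_uP_u(N_u\ge n_0)\le1/100$.*

**Proof.** Let $\mathrm{KL}_u$ denote $\mathrm{KL}(Q\|P_u)$ for the history stopped after the $n_0$-th $u$-pull, or at time $T$ if there is no such pull. The stopped history determines the event $\{N_u\ge n_0\}$.

The conditional laws under $Q$ and $P_u$ differ only in the rewards of $u$-pulls. Under $Q$ such a reward is $N(0,1)$. Under $P_u$ it is $N(\langle\chi_t,\mu_t\rangle,1+\rho_t)$, where $0\le\rho_t\le\sigma^2$ and
$$\mu_t=\Big(\sigma^{-2}I+\sum\chi_s\chi_s^\top\Big)^{-1}W_t,\qquad W_t=\sum\chi_sy_s.$$
Both sums run over earlier $u$-pulls. The divergence of this step is at most $\langle\chi_t,\mu_t\rangle^2/2+\sigma^4/4$.

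We have $\|\mu_t\|\le\sigma^2\|W_t\|$. Under $Q$, the process $W$ is a martingale with $\mathbb E_Q\|W_t\|^2\le\mathbb E_QN_u$. Doob's inequality gives $\mathbb E_Q\max_t\|W_t\|^2\le4\mathbb E_QN_u$.

The learner sees $\chi_t$ before choosing its arm, so we need a tail bound on its alignment with $\mu_t$. Let $Y_t=p\langle\chi_t,\mu_t\rangle^2/\|\mu_t\|^2$, with $Y_t=0$ if $\mu_t=0$. Given the past and the current group, Hoeffding's inequality yields $Q(Y_t>y)\le2e^{-y/2}$. For $\Lambda=2\log(4K)$, the conditional mean of $(Y_t-\Lambda)_+$ is therefore at most $1/K$.

Now use $Y_t\le\Lambda+(Y_t-\Lambda)_+$. Sum the first part over the at most $n_0$ counted pulls, and the second over all rounds of group $i$. This gives
$$\mathbb E_Q\sum_{\text{first }n_0\ u\text{-pulls}}\langle\chi_t,\mu_t\rangle^2\le\frac{\sigma^4}p\Big(4\Lambda n_0+\frac nK\Big)\mathbb E_QN_u.$$
Averaging over $u$,
$$\frac1K\sum_u\mathrm{KL}_u\le C\,\frac{\sigma^4n^2\log K}{pK^2}+\frac{\sigma^4n}{4K}\le Cc_0^2+c_0\sigma^2\sqrt p\le C'c_0^2.$$

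By Markov's inequality, $\frac1K\sum_uQ(N_u\ge n_0)\le1/200$. Pinsker's and Jensen's inequalities complete the proof. ∎

### E.4 The Regret

Let $X$ count the rounds of group $i$ with $\langle\chi_t,\theta_i\rangle\ge\sigma/4$. This inner product is $N(0,\sigma^2)$, so $\mathbb EX\ge0.4n$. Also, $X$ is at most a binomial variable of mean $n\ge1$, so $\mathbb EX^2\le2n^2$.

Each such round costs at least $\sigma/4$ unless $v_i$ is played. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\mathbb E(X-N_{v_i})_+\ge\mathbb EX-n_0-\mathbb E\big[X\mathbf 1\{N_{v_i}\ge n_0\}\big]\ge0.15n.$$
Summing over the groups, the expected regret under the prior is at least $\sigma T/30$.

It remains to enforce the norm constraint. Markov's inequality gives $\mathbb P(\|\theta_*\|>1)\le d\sigma^2\le c_0$. The regret of a round is at most $|\langle\chi_t,\theta_{i_t}\rangle|$, which has second moment $\sigma^2$. So the event $\|\theta_*\|>1$ contributes at most $\sqrt{c_0}\,\sigma T\le\sigma T/60$ for small $c_0$.

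Some instance with $\|\theta_*\|\le1$ therefore has regret at least $\sigma T/60$. Finally, $G\sqrt p\ge\sqrt{Gd/2}$ gives
$$(\sigma T)^2\ge\frac{c_0\,TK\sqrt{d\log M}}{2\log K}.$$
Together with Section E.1, this proves Theorem 2. ∎

## Appendix F. Proof of Theorem 3

### F.1 The Imitation Game

Fix an integer $1\le N\le T$ and $\varepsilon>0$. The first $N\lfloor T/N\rfloor\ge T/2$ rounds are divided into $N$ equal blocks. A hidden arm $v\in[K]$ and hidden signs $\omega_1,\dots,\omega_N$ are drawn independently and uniformly.

In each round the adversary declares every arm $u$ either *dead*, or *alive* with a public value $m_u\in[-\varepsilon/8,\varepsilon/8]$. In block $j$ the mean reward of arm $u$ is
$$\begin{cases}0&\text{if $u$ is dead},\\ m_u&\text{if $u$ is alive and }u\ne v,\\ \varepsilon\omega_j&\text{if $u$ is alive and }u=v.\end{cases}$$
The noise is $N(0,1)$. After the last block all arms are dead.

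**Lemma 6.** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. If $\varepsilon^2\le c_1KN/T$ and $N\varepsilon^2\le1$, then some adversary that depends only on the observed history forces expected regret at least $\varepsilon T/20$.*

**Proof.** *The adversary.* At the start of each block, all arms are alive and have $h_u=0$. When a live arm $u$ returns reward $y$, add $\varepsilon y$ to $h_u$. Once $|h_u|>1/8$, the arm is dead for the rest of the block. A live arm has value $m_u=\varepsilon\tanh h_u$.

Let $P_v$ be the law of the history given $v$. Let $Q$ be its law when every live arm $u$ has mean $m_u$. The declarations are functions of the history. Hence, under $P_v$, the posterior mean of $\omega_j$ is $\tanh h_v$.

*Regret while $v$ is alive.* Given $v$ and the history, every arm has expected reward at most $\varepsilon/8$. If $v$ is alive, then $\omega_j=1$ with conditional probability at least $7/16$, and in that case the best mean is $\varepsilon$. In every case some arm $u\ne v$ has mean at least $-\varepsilon/8$. The conditional expected regret is therefore at least
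$$\Big(\frac7{16}-\frac9{16}\cdot\frac18-\frac18\Big)\varepsilon\ge\frac\varepsilon5.\tag{3}$$

*Few arms die under $Q$.* Pulling a live arm increases $\sum_uh_u^2$ in expectation by
$$2\varepsilon h_um_u+\varepsilon^2(1+m_u^2)\le2\varepsilon^2.$$
Each dead arm has $h_u^2>1/64$. So the expected number of arms that die in a block is at most $128\varepsilon^2T/N\le128c_1K$.

*The laws are close.* The conditional laws under $Q$ and $P_v$ differ only when $v$ is pulled while alive. Write $h=h_v$, $m=m_v$ and $\psi=\log\cosh$. Relative to $N(0,1)$, the conditional reward densities under $Q$ and $P_v$ are
$$e^{my-m^2/2}\qquad\text{and}\qquad e^{\psi(h+\varepsilon y)-\psi(h)-\varepsilon^2/2}.$$

We have $\varepsilon\psi'(h)=m$ and $\varepsilon^2\psi''(h)=\varepsilon^2-m^2$. The third and fourth derivatives of $\psi$ are bounded. By Taylor's theorem, with $y\sim N(m,1)$, the divergence of this step is
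$$\frac{\varepsilon^2-m^2}2\,(1-\mathbb Ey^2)-\frac{\varepsilon^3\psi'''(h)}6\,\mathbb Ey^3+O(\varepsilon^4).$$
Since $\mathbb Ey^2=1+m^2$, $\mathbb Ey^3=m^3+3m$ and $|m|\le\varepsilon\le1$, this is at most $C\varepsilon^4$. The chain rule gives
$$\frac1K\sum_v\mathrm{KL}(Q\|P_v)\le\frac{C\varepsilon^4T}K\le Cc_1N\varepsilon^2\le Cc_1.$$

By Pinsker's inequality, in any round of any block the hidden arm is dead with probability at most $128c_1+\sqrt{Cc_1}$. This is at most $1/2$ for small $c_1$. Summing (3) over at least $T/2$ rounds proves the lemma. ∎

### F.2 The Linear Embedding

Take $N=d-1$ and $\varepsilon^2=c_1KN/T$, so that $N\varepsilon^2\le1/2$. Let the context consist of the block index $j$ and the declarations. For $v\in[K]$, define
$$\phi_v(x,u)=\begin{cases}0&\text{if $u$ is dead},\\2m_ue_d&\text{if $u$ is alive and }u\ne v,\\e_j&\text{if $u$ is alive and }u=v,\end{cases}$$
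and let $\theta_*=(\varepsilon\omega_1,\dots,\varepsilon\omega_N,\tfrac12)$.

All these vectors have norm at most one, and $\langle\phi_v,\theta_*\rangle$ gives exactly the means of the game. Only $K\le M$ maps are used. Lemma 6 yields regret at least $c\sqrt{KdT}$, and Section E.1 supplies the term involving $\log M$. ∎

## Appendix G. Proof of Corollary 1

**Upper bound.** Let $\varepsilon=(K/T)^{1/3}$. The links have an $\varepsilon$-net in the supremum norm of size $e^{C/\varepsilon}$, and the unit ball has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. Together they approximate every mean reward function within $2\varepsilon$. Since $1/\varepsilon\ge d\log d$, we have $d\log(3/\varepsilon)\le C/\varepsilon$. Proposition 1 then gives regret at most $CK^{1/3}T^{2/3}$.

**Lower bound.** Let $q=\lceil8\log K\rceil\le d-1$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ covers at most a fraction $e^{-q/8}\le1/K$ of the cube. A greedy choice therefore gives $\chi_1,\dots,\chi_K\in\{\pm q^{-1/2}\}^q$ with $\langle\chi_u,\chi_v\rangle\le1/2$ for $u\ne v$.

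Let $N$ be a multiple of $q$ between $(T/K)^{1/3}$ and $2(T/K)^{1/3}$. Put
$$\gamma=\frac1{4N},\qquad\varepsilon=\frac{\min\{\sqrt{c_1},1/64\}}N.$$
The conditions of Lemma 6 hold, and every $\langle\chi_u,\chi_v\rangle$ lies in $\gamma\mathbb Z$.

For $|b|\le\gamma/4$, define
$$F(z+b)=\frac{4\varepsilon b}\gamma\quad(z\in\gamma\mathbb Z,\ z\le1),\qquad F(1+j\gamma+b)=\varepsilon\omega_j\quad(j\in[N]).$$
Interpolate linearly between these intervals, and keep $F$ constant after the last one. Then $|F|\le\varepsilon$ and $F$ is $(4\varepsilon/\gamma)$-Lipschitz. So $f(t)=F(4t)$ is a $1$-Lipschitz link.

Take $\theta_*=\frac12(\chi_v,1)$, padded with zeros. Represent a dead arm by the zero vector, and a live arm $u$ in block $j$ by
$$x=\tfrac12\Big(\chi_u,\ j\gamma+\frac{\gamma m_u}{4\varepsilon}\Big),$$
padded in the same way. These vectors lie in the unit ball, and
$$4\langle x,\theta_*\rangle=\langle\chi_u,\chi_v\rangle+j\gamma+\frac{\gamma m_u}{4\varepsilon}.$$

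If $u\ne v$, the first two terms sum to a point of $\gamma\mathbb Z$ that is at most $3/4$, so the mean reward is $m_u$. If $u=v$, it is $\varepsilon\omega_j$. A dead arm has mean $F(0)=0$. This realizes the imitation game, and Lemma 6 gives regret at least $\varepsilon T/20\ge cK^{1/3}T^{2/3}$. ∎
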